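# ON THE NUMBER OF ITERATIONS NEEDED FOR CONVEX DISCRETE-TIME CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Arimoto [1] gave necessary conditions for multi-stage processes with mixed constraints, and a global maximum principle for a special case of them. Such principles replace an $N$-stage problem by $N$ one-stage problems, which can be solved side by side. The states and adjoint vectors in those problems are unknown, however, and have to be found by iteration. Must the number of iterations grow with the horizon $N$?

Dynamic programming on a fixed grid [2] needs no iteration, but its cost is a power of $1/\varepsilon$, where $\varepsilon$ is the accuracy. The same holds for the formulations of Bienstock and Muñoz [3]. Grids in a shrinking corridor have long been used as a heuristic [4]. For linear problems, interior-point methods take of the order of $\sqrt N\log(1/\varepsilon)$ Newton steps [5], each of which can be done in parallel [6]. The nearly linear time algorithm of Dong, Lee and Ye [7] still takes of the order of $\sqrt N$ consecutive steps. The method of [8] uses a nearly linear number of queries, made one after another. On the negative side, Nemirovski's bound [9], applied to one stage, gives only a power of the state dimension $n$.

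We answer the question for convex problems with bounded Lipschitz data, allowing a total error $\varepsilon$ in the process equation and the constraints. The answer depends on the number $Q$ of one-stage problems solved for each stage in one iteration, which we call a round.

Sections 2 and 3 fix the problem and the notation. In Section 4 we prove that, if $Q\ge(2nN)^{Cn}$ for a suitable absolute constant $C$, then
$$O\bigl(1+n\log(\Lambda/\varepsilon)/\log Q\bigr)$$
rounds suffice, where $\Lambda$ bounds the data. The horizon does not appear in this bound. Section 5 shows that, for fixed $n$ and $\Lambda$, the whole computation takes $O(\log N\log(N/\varepsilon))$ parallel steps on polynomially many processors, a one-stage problem being counted as one step. A similar bound holds for the approximate solution of linear programs of bounded treewidth on a cube.

In Section 6 we prove that the exponential dependence on $n$ cannot be removed. For $Q$ polynomial in $N$, $n$ a suitable power of $\log N$, and $\Lambda=1/\varepsilon=N$, every deterministic method needs $N^{1/36}$ rounds when $N$ is large. By Section 4, the same problems take a bounded number of rounds for a suitable quasi-polynomial $Q$. To our knowledge both bounds are new. Section 7 treats the dependence on $\varepsilon$.

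The method of Section 4 is not meant to be practical. We also leave open whether, for fixed $n$, a much smaller $Q$ would do.

## 2. PROBLEM STATEMENT

We write $|\cdot|$ for the maximum norm and $\square$ for its unit ball in any dimension. The states $x_t$ lie in $X=[-1,1]^n$, the decisions $u_t$ lie in sets $U_t\subset R^r$, and
$$x_{t+1}=f_t(x_t,u_t),\qquad t=0,\dots,N-1.\tag{2.1}$$

**Problem 1.** For a given $x_0\in X$, minimize $J=\sum_{t=0}^{N-1}\alpha_t(x_t,u_t)$ under (2.1) and finitely many constraints $g_t^{(i)}(x_t,u_t)\ge0$.

The following conditions are assumed throughout.

**Condition 1.** Each $U_t$ is compact and convex. On $X\times U_t$ the data are continuous, $f_t$ is affine, $\alpha_t$ is convex and $g_t^{(i)}$ is concave. An admissible process exists.

**Condition 2.** The functions $f_t,\alpha_t,g_t^{(i)}$ are bounded in norm by $\Lambda\ge1$ and are $\Lambda$-Lipschitz in $x$.

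Let $J^*$ be the minimum. The *defect* of a transition from $x$ to $\bar x$ is
$$e_t(x,u,\bar x)=|\bar x-f_t(x,u)|+\max\{0,\max_i(-g_t^{(i)}(x,u))\}.$$

**Definition.** Let $0<\varepsilon\le1/2$. Sequences $x_t\in X$, $u_t\in U_t$ form an *$\varepsilon$-solution* if $J\le J^*+\varepsilon$ and $\sum_te_t(x_t,u_t,x_{t+1})\le\varepsilon$.

Put $\mu=(2N\Lambda+1)/\varepsilon$. A *one-stage problem* asks, for given $t$ and $x,\bar x\in X$, for the value
$$\varphi_t(x,\bar x)=\min_{u\in U_t}\{\alpha_t(x,u)+\mu e_t(x,u,\bar x)\}\tag{2.2}$$
and a minimizing $u$.

**Definition.** A *method* is a deterministic procedure which knows $n,N,x_0,\Lambda,\varepsilon$ and learns about the data through one-stage problems. In one *round* it poses at most $Q$ of them for each $t$, chosen on the basis of the earlier rounds.

## 3. PRELIMINARY FORMULATIONS

It is convenient to work on a tree. Consider a rooted tree with $M$ nodes, each having at most two children. Each node $v$ carries a set $B_v$ of at most $d$ coordinates of a vector $z$, and $z_v$ denotes the corresponding part of $z$. For every coordinate, the nodes carrying it are required to form a nonempty connected set.

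**Problem 2.** Minimize $\Phi(z)=\sum_vF_v(z_v)$ over $|z|\le1$, where each $F_v$ is convex, 1-Lipschitz and bounded in absolute value by 1.

Here a round consists of at most $Q$ evaluations of each $F_v$.

Problem 1 reduces to Problem 2. Suppose that $x_1,\dots,x_N$ minimize $\sum\varphi_t(x_t,x_{t+1})$ to within $\varepsilon$. With the decisions given by (2.2) we have $J+\mu\sum e_t\le J^*+\varepsilon$. Since $|J|,|J^*|\le N\Lambda$, this is an $\varepsilon$-solution. Each $\varphi_t$ is convex, and $4\mu\Lambda$ bounds both its absolute value and its Lipschitz constant.

Now bisect the interval $[0,N]$ repeatedly at integers. A leaf $[t,t+1]$ carries $x_t,x_{t+1}$ and the function $\varphi_t/(4\mu\Lambda)$. An interval $[a,b]$ divided at $c$ carries $x_a,x_c,x_b$ and the function 0. The fixed vector $x_0$ is omitted. We obtain Problem 2 on a tree of height $\lceil\log_2N\rceil$, with
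$$M=2N-1,\qquad d=3n,\qquad\text{required accuracy }\varepsilon/(4\mu\Lambda).\tag{3.1}$$

Next we express Problem 2, with required accuracy $\varepsilon$, through convex sets. Put
$$\omega=\frac{\varepsilon}{2dM},\qquad\hat F_v(z_v)=F_v(z_v)+\omega\|z_v\|_2^2,$$
so that $|\hat F_v|\le2$. Let $\gamma^*$ be the minimum of $\sum\hat F_v$, attained at $z^*$.

Introduce a scalar $y_v$ for each node and write $\xi=(z,y)$. Let $\pi_v\xi$ consist of $z_v$, $y_v$ and the $y_c$ for the children $c$ of $v$. Its dimension is at most $k=d+3$. In this space let $K_v$ be the convex set
$$|z_v|\le1,\qquad y_v\ge\hat F_v(z_v)+\sum_cy_c.$$
One evaluation of $F_v$ decides membership in $K_v$. We call $y_{\rm root}$ the *level*, and define
$$S(\gamma)=\{\xi:\ \pi_v\xi\in K_v\text{ for all }v,\ y_{\rm root}\le\gamma\},$$
$$P_v(\gamma)=\pi_vS(\gamma),\qquad D_v(\gamma)=P_v(\gamma)-P_v(\gamma).$$
These sets are compact and convex. Let $\xi^*$ be the point of $S(\gamma^*)$. Contraction towards $\xi^*$ gives
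$$D_v(\gamma')\supset\frac{\gamma'-\gamma^*}{\gamma-\gamma^*}\,D_v(\gamma)\qquad(\gamma^*<\gamma'\le\gamma),\tag{3.2}$$
and strong convexity gives
$$\omega|z-z^*|^2\le\gamma-\gamma^*\qquad\text{on }S(\gamma).\tag{3.3}$$

**Definition.** Vectors $c_v$ and square matrices $G_v$ form a *$\kappa$-corridor at level $\gamma>\gamma^*$* if, for all $v$,
$$P_v(\gamma)\subset c_v+G_v\square,\qquad G_v\square\subset\kappa D_v(\gamma).$$

A first corridor is available at the level $\gamma_0=3M$. On $S(\gamma_0)$ we have $-2M\le y_v\le5M$. Moreover $S(\gamma_0)$ contains every $\xi$ such that $|z|\le1$ and each $y_v$ is within $1/6$ of $5/2$ times the number of nodes in the subtree of $v$. Hence $D_v(\gamma_0)\supset\frac13\square$, and
$$c_v=0,\quad G_v=5MI\quad\text{is a $15M$-corridor at level }\gamma_0.\tag{3.4}$$
By (3.2), each $P_v(\gamma)$ with $\gamma>\gamma^*$ has interior points.

Given a corridor and a positive integer $m$, the *grid* at $v$ consists of the points $c_v+G_va/m$ with $a$ integral and $|a|\le m$. The *cell* of a grid point $\zeta$ is $\zeta+G_v\square/m$. Two grid points at adjacent nodes are *compatible* if their cells contain points which agree in the coordinates common to the two nodes.

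A *selection* is a family of grid points $\zeta_v\in K_v$ which are compatible along every edge. Its level is that of $\zeta_{\rm root}$. The members of a selection need not be projections of a single vector $\xi$.

## 4. SUFFICIENT NUMBER OF ROUNDS

**Theorem 1.** *There is an absolute constant $C$ with the following properties.*

i) *If $Q\ge(2dM)^{Cd}$, Problem 2 can be solved to accuracy $\varepsilon$ in at most $C(1+d\log(1/\varepsilon)/\log Q)$ rounds.*

ii) *Assume Conditions 1 and 2. If $Q\ge(2nN)^{Cn}$, an $\varepsilon$-solution of Problem 1 can be found in at most $C(1+n\log(\Lambda/\varepsilon)/\log Q)$ rounds.*

**Proof.** Let $L\ge4$ be an integer, and put
$$\kappa=15kM,\qquad\theta=\frac1{16L\kappa},\qquad m=64(k+1)M^2L^2\kappa^2.\tag{4.1}$$
Suppose that a $\kappa$-corridor at a level $\gamma$ is known, and write $\Delta=\gamma-\gamma^*$. In one round we test all grid points for membership in the sets $K_v$. This determines all selections. Let $b$ be the least level of a selection.

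The level coordinate of $D_{\rm root}(\gamma)$ ranges over $[-\Delta,\Delta]$. Lemma 2 below, with $\bar\kappa=\kappa$, therefore shows that selections exist and that $|b-\gamma^*|\le\Delta/(8L)$. The new level $\gamma'=b+(\gamma-b)/L$ thus satisfies
$$\frac{\Delta}{2L}\le\gamma'-\gamma^*\le\frac{2\Delta}{L}.\tag{4.2}$$

By (3.2) and (4.2), the old corridor is a $2L\kappa$-corridor at level $\gamma'$. Let $Z_v$ be the set of grid points at $v$ which belong to a selection of level at most $\gamma'$. Lemma 2, now with $\bar\kappa=2L\kappa$, gives
$$P_v(\gamma')\subset Z_v+\tfrac14D_v(\gamma'),\qquad Z_v\subset P_v(\gamma')+\tfrac14D_v(\gamma').$$
From these sets Lemma 3 produces a $6k$-corridor at level $\gamma'$, with centres in $Z_v$. It is in particular a $\kappa$-corridor, so the step can be repeated.

Start from (3.4). After $R\ge1$ rounds we have $\Delta\le5M(2/L)^R$. Read each coordinate of the output $z$ from the centre $c_v$ of some node carrying it. Then $|z|\le1$. Since $\pi_v\xi^*-c_v\in\kappa D_v(\gamma)$, (3.3) gives $|z-z^*|\le2\kappa\sqrt{\Delta/\omega}$. Consequently
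$$\Phi(z)\le\min\Phi+\varepsilon/2+2M\kappa\sqrt{\Delta/\omega},$$
and accuracy $\varepsilon$ is reached with
$$R=O\bigl(1+\log(2dM/\varepsilon)/\log L\bigr).\tag{4.3}$$

Each grid has at most $(2m+1)^k\le(2dM)^{O(d)}L^{2k}$ points. Take $L=\lfloor Q^{1/(4k)}\rfloor$. If $C$ is large enough, then $L\ge4$ and the grids have at most $Q$ points. Now (4.3) gives i). Part ii) follows from (3.1), after enlarging $C$, with one more round to obtain the decisions. ∎

We now prove the lemmata used above.

**Lemma 1.** *Let $\gamma>\gamma^*$ and $\rho=1/((k+1)M)$. There is $\xi^\circ\in S(\gamma)$ such that $\pi_v\xi^\circ+\rho D_v(\gamma)\subset P_v(\gamma)$ for all $v$.*

**Proof.** By a classical theorem of Minkowski, a convex body $P\subset R^j$ with centroid 0 satisfies $-P\subset jP$. Hence the centroid $p_v$ of $P_v$ satisfies $p_v+D_v/(k+1)\subset P_v$. Choose $\xi^v\in S(\gamma)$ with $\pi_v\xi^v=p_v$, and let $\xi^\circ$ be the mean of these $M$ points. ∎

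**Lemma 2.** *Consider a $\bar\kappa$-corridor at level $\gamma$, where $\bar\kappa\ge1$. Let $0<\theta<1$ and $m\ge2M\bar\kappa/(\theta\rho)$. For each $\xi\in S(\gamma)$ there is a selection of level at most $\gamma$ such that*
$$\zeta_v-\pi_v\xi\in2\theta\bar\kappa D_v(\gamma)\qquad\text{for all }v.\tag{4.4}$$
*Conversely, for each selection of level at most $\gamma$ there is $\xi\in S(\gamma)$ satisfying (4.4).*

**Proof.** We omit the argument $\gamma$. Given $\xi$, put $\xi'=(1-\theta)\xi+\theta\xi^\circ$. Then $\pi_v\xi'+\theta\rho D_v\subset P_v$. Choose a grid point $\zeta_v$ whose cell contains $\pi_v\xi'$. Since $G_v\square/m\subset\theta\rho D_v$, we have $\zeta_v\in P_v$. These points are compatible, because their cells contain projections of the same vector $\xi'$. Also $\zeta_v-\pi_v\xi\in2\theta D_v$. This proves the first assertion.

Conversely, let a selection be given, and let $v$ have parent $p$. Both $D_v$ and $D_p$ are projections of the symmetric convex set $S-S$. By compatibility there is therefore $\sigma^v\in S-S$ such that $\zeta_v-\zeta_p$ equals $(2\bar\kappa/m)\sigma^v$ in the coordinates common to $v$ and $p$.

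We remove this mismatch by moving the whole subtree of $v$. Put
$$\hat\zeta_v=\zeta_v-\frac{2\bar\kappa}{m}\sum_w\pi_v\sigma^w,$$
where $w$ runs over $v$ and its ancestors, the root excepted. Then $\hat\zeta_v$ and $\hat\zeta_p$ agree in their common coordinates. Each coordinate of $\xi$ occurs at a connected set of nodes, so $\hat\zeta_v=\pi_v\hat\xi$ for a single vector $\hat\xi$.

Put $\xi=(1-\theta)\hat\xi+\theta\xi^\circ$. Then $\pi_v\xi=(1-\theta)\zeta_v+\theta q_v$, where
$$q_v\in\pi_v\xi^\circ+\frac{2M\bar\kappa}{m\theta}D_v\subset P_v.$$
By convexity $\pi_v\xi\in K_v$, and the level of $\xi$ is at most $\gamma$. Finally $\zeta_v-\pi_v\xi=\theta(\zeta_v-q_v)\in2\theta G_v\square$, which gives (4.4). ∎

The next proof uses the barycentric spanners of Awerbuch and Kleinberg [10].

**Lemma 3.** *Let $P\subset R^j$ be a convex body and $D=P-P$. Let $Z$ be a finite set with $P\subset Z+\frac14D$ and $Z\subset P+\frac14D$. From $Z$ alone one can compute $c\in Z$ and $G$ such that $P\subset c+G\square$ and $G\square\subset6jD$.*

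**Proof.** We have $Z-Z\subset\frac32D$ and $D\subset(Z-Z)+\frac12D$. By comparing support functions, the latter gives $D\subset2\,{\rm conv}(Z-Z)$. Fix $c\in Z$. Then $Z-c$ spans $R^j$.

Choose the columns of a matrix $B$ successively from $Z-c$, each at the greatest Euclidean distance from the span of its predecessors. Expansion in the associated orthonormal basis shows that every determinant formed from $Z-c$ has absolute value at most $j!\,|\det B|$.

If some element of $Z-c$ has a coefficient of absolute value greater than 2 in the basis $B$, substitute it for the corresponding column. This more than doubles $|\det B|$. After at most $\log_2j!$ substitutions we therefore have $Z-c\subset2B\square$.

It follows that $D\subset8B\square$ and $P\subset c+4B\square$. Also $4B\square\subset6jD$. Take $G=4B$. ∎

## 5. PARALLEL COMPUTATION

So far the work between rounds has not been counted. We now count it on a parallel random access machine. An arithmetic operation, a comparison, an evaluation of $F_v$ and a one-stage problem each take one step.

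**Theorem 2.** *For fixed $d$, Problem 2 on a tree of height $H$ can be solved to accuracy $\varepsilon$ in $O((H+1)\log(2M/\varepsilon))$ steps on $O((2M)^{O(d)})$ processors. For fixed $n$, under Conditions 1 and 2, an $\varepsilon$-solution of Problem 1 can be found in*
$$O\bigl(\log(2N)\log(2N\Lambda/\varepsilon)\bigr)$$
*steps on $O((2N)^{O(n)})$ processors.*

**Proof.** Take $L=4M$ in (4.1). Compatibility of two grid points is the solvability of a linear system of inequalities of bounded size, and all pairs are tested at once.

Passing from the leaves to the root, mark a grid point if it lies in $K_v$ and has a compatible marked point at each child. Then $b$ is the least level of a marked point at the root. Retain the marked points at the root whose level is at most $\gamma'$. Passing back to the leaves, retain a marked point if it is compatible with a retained point at the parent. Since the graph is a tree, the retained points at $v$ form $Z_v$.

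The two passes take $O((H+1)\log2M)$ steps. Lemma 3 needs a bounded number of searches through $Z_v$, each taking $O(\log2M)$ steps. Multiplying by (4.3) gives the first assertion, and (3.1) gives the second. ∎

The graph of a linear program joins two variables when they occur in the same constraint.

**Corollary.** *Fix $w\ge1$. Consider a feasible program $\min\{c'z:\ Az\le b,\ |z|\le1\}$ with rational entries in $[-1,1]$, written with $\ell$ bits, whose graph has treewidth at most $w$. A point of the cube which violates each constraint by at most $2^{-s}$, and whose cost exceeds the minimum by at most $2^{-s}$, can be found in $O((s+\log\ell)\log\ell)$ steps on $O(\ell^{O(w)})$ processors. All numbers have $O(\ell+s)$ bits.*

**Proof.** For fixed $w$, Bodlaender and Hagerup [11] construct a binary tree decomposition with $O(\ell)$ nodes, height $O(\log\ell)$ and $d\le3w+3$, in $O(\log^2\ell)$ steps on $O(\ell)$ processors.

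The variables of a constraint form a clique, so some node carries all of them. Assign each constraint and each term of the cost to a node carrying its variables. Let $F_v$ be the cost assigned to $v$, plus $(2\ell+1)2^s$ times the largest violation among its constraints, normalized as in Problem 2. Its evaluation takes $O(\log\ell)$ steps.

Apply the penalty argument of Section 3, and the proof of Theorem 2 with $L=4\ell$. After $j$ rounds the level and the entries of the corridor are multiples of $m^{-j-1}$ of size $O(M)$. This gives the bound on the number of bits. ∎

## 6. NECESSARY NUMBER OF ROUNDS

**Theorem 3.** *Let $N\ge2$, $Q\ge1$ and $\beta=\lceil\log_2(N^2Q)\rceil$. Assume*
$$N\ge\beta^{40},\qquad n\ge\beta^{23},\qquad r=n.$$
*Every deterministic method which finds a $(1/N)$-solution of all problems satisfying Conditions 1 and 2 with $\Lambda=N$ needs at least $N^{1/36}$ rounds on some of them.*

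The proof nests a pointer-following problem (cf. [12]) inside itself, so that the numbers of rounds multiply. The difficulty is that a convex problem admits mixtures of pointers, and the advantage gained by mixing may multiply too. We control it by spreading the pointers over nearly disjoint sets, formed from polynomials as in [13].

**Proof.** The assumptions imply $\beta\ge80$. Put $h=\beta^2$ and choose a prime $q$ between $16\beta^7$ and $32\beta^7$. Then $hq^2\le\beta^{18}$. Let $H$ be the largest integer with $4\beta^{18H}\le N$. We have
$$2\le H\le\beta,\qquad N^{1/36}<\beta^H<N^{1/18}.\tag{6.1}$$

*The hidden data.* Identify the edges of the complete binary tree of depth $h$ with the nonempty bit strings of length at most $h$. Two edges are *siblings* if they differ only in the last bit. A *word of order $l$*, where $0\le l\le H$, is a sequence of $l$ edges.

A labelling $b$ of all words by 0 and 1 is *consistent* if the following holds for each word $w$ of order less than $H$.

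a) Of any two siblings, exactly one satisfies $b(we)=1$. We call that edge open for $w$.

b) The open edges lead from the root to a string of length $h$ whose last bit is $b(w)$.

We shall construct a problem which depends only on the labels of order $H$, and whose solution reveals the label $b(\emptyset)$ of the empty word.

Pad each edge with zeros to length $h$, so that a word of order $l$ gives a vector $w\in\{0,1\}^{lh}$. Put $\chi(w)=(1,w)$. For $x=(s,y)\in R\times R^{lh}$ define the linear functions
$$\delta_w(x)=\sum_{w_i=0}y_i+\sum_{w_i=1}(s-y_i),\qquad\ell_w(x)=s-C_l\,\delta_w(x),$$
where
$$\eta=\frac1{4\beta},\qquad C_l=2\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^{H-l}\le4.$$
Thus $\delta_w(\chi(w'))$ is the Hamming distance between $w$ and $w'$. The absolute values of the coefficients of $\ell_w$ sum to at most $9\beta^3$.

*The constraints.* Let $T$ be the tree of height $H$ in which the children of every inner node are indexed by the triples $(j,a,a')$ with $1\le j\le h$ and $a,a'\in\mathbb F_q$. A word $(e_1,\dots,e_l)$ *matches* a node of depth $l$ if, for each $i$, the length of $e_i$ is the first entry of the $i$-th triple leading to that node.

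For an edge $e$ of length $j$, let $p_e$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $e$. Put
$$A_e=\{(j,a,p_e(a)):\ a\in\mathbb F_q\}.$$
These sets have $q$ elements, and two different ones share fewer than $h$.

To each node $v$ of depth $l$ we attach a variable $x_v\in R^{1+lh}$. For an inner node we require the tuple $(x_v,(x_c)_c)$, where $c$ runs over its children, to lie in a polytope $\Pi_l$. This polytope is the convex hull of 0 and of one tuple for each $w'\in\{0,1\}^{lh}$ and each string $\lambda$ of length $h$ ending in 1, namely
$$x_v=\chi(w'),\qquad x_c=\begin{cases}\chi(w'e)&\text{if }c\in A_e\text{ for a prefix }e\text{ of }\lambda,\\0&\text{otherwise.}\end{cases}\tag{6.2}$$
It does not depend on the labelling.

For a leaf $v$ we require $F_v(x_v)\le0$, where
$$\psi_v=\max\Bigl\{0,\ \max_{w\ne w'}\frac{\ell_w+\ell_{w'}}2\Bigr\},\qquad F_v=\max\Bigl\{\psi_v,\ \max_{b(w)=0}\ell_w\Bigr\},$$
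and $w,w'$ run over the words matching $v$. These functions are convex. At a given point, at most one $\ell_w$ exceeds $\psi_v$. Hence the value of $F_v$ there depends on at most one label, and the point determines which one.

*The process.* The state consists of registers numbered $0,\dots,H$, all initially zero. Register 0 holds one number. For $l\ge1$, register $l$ holds $hq^2$ vectors of dimension $1+lh$. This takes at most $\beta^{23}$ coordinates, and any remaining ones are unused. At every stage, $f_t$ copies the coordinates which are not being written.

At stage 0 a decision $u_0\in[-1,1]$ is written into register 0, at the cost $-u_0$. All other costs vanish. The following stages visit the nodes of $T$ in preorder. When a node $v$ of depth $l$ is visited, $x_v$ means the present content of its place in register $l$.

If $v$ is an inner node, a decision $u\in\square$ is written into register $l+1$, under the constraint $-{\rm dist}((x_v,u),\Pi_l)\ge0$. This register is not written again until all children of $v$ have been visited. If $v$ is a leaf, nothing is written, $U_t=\{0\}$, and the constraint is $-F_v(x_v)\ge0$.

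The tree has at most $N/2$ nodes, and we add idle stages to reach $N$. The zero process is admissible, and Conditions 1 and 2 hold with $\Lambda=N$.

*The two cases.* Let $\varepsilon=1/N$. Suppose first that $b(\emptyset)=1$. Give the root the value 1. If an inner node has the value $\chi(w)$ with $b(w)=1$, use (6.2) with $w'=w$ and with the open path of $w$ as $\lambda$. If it has the value 0, give its children the value 0.

Every leaf then receives either 0 or $\chi(w)$ for a matching word with $b(w)=1$. Since $C_H=2$, the function $F_v$ vanishes at both. Thus $J^*=-1$, and every $\varepsilon$-solution has $u_0\ge1-\varepsilon$.

Suppose next that $b(\emptyset)=0$, and take any $\varepsilon$-solution. The defects sum to at most $\varepsilon$. Hence each tuple $(x_v,(x_c)_c)$ lies within $2\varepsilon$ of $\Pi_l$, and $F_v(x_v)\le\varepsilon$ at the leaves.

Let $E_l$ be the maximum of 0 and all numbers $\ell_w(x_v)$, where $v$ has depth $l$, $w$ matches $v$, and $b(w)=0$. Then $E_H\le\varepsilon$. The absolute values of the coefficients in Lemma 4 below sum to at most $9\beta^3(1+2h)\le27\beta^5$. That lemma therefore gives
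$$E_l\le2hE_{l+1}+54\beta^5\varepsilon.$$
It follows that
$$E_0\le(2h)^H(1+54\beta^5)\varepsilon\le\beta^{3H+6}\varepsilon\le N^{-2/3}.$$
At the root $\ell_\emptyset(x)=x$, so $u_0\le E_0+\varepsilon<1/2$.

Thus an $\varepsilon$-solution determines $b(\emptyset)$. Each one-stage problem can be answered from at most one label of order $H$. A method using fewer than $\beta^H$ rounds needs fewer than $N^2Q\le2^\beta$ labels, and by Lemma 5 it cannot determine $b(\emptyset)$. Together with (6.1) this proves the theorem. ∎

**Lemma 4.** *Let $w$ have order $l<H$, and let $b(w)=0$. Let $\bar e_1,\dots,\bar e_h$ be the siblings of the edges on its open path, so that $b(w\bar e_j)=0$. Then on $\Pi_l$*
$$\ell_w(x_v)\le\frac1{1-\eta}\sum_{j=1}^h\frac1q\sum_{c\in A_{\bar e_j}}\ell_{w\bar e_j}(x_c).\tag{6.3}$$

**Proof.** Both sides are linear, so it is enough to check the tuples (6.2). Let $\delta$ be the Hamming distance between $w$ and $w'$. The left side is $1-C_l\delta$.

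The open path ends in 0 and $\lambda$ ends in 1. Hence exactly one $\bar e_j$ is a prefix of $\lambda$, namely the one at which $\lambda$ first leaves the open path. For this $j$ the average over $A_{\bar e_j}$ equals $1-C_{l+1}\delta$.

For any other $j$, fewer than $h$ of the vectors $x_c$ with $c\in A_{\bar e_j}$ are nonzero. Each of those contributes at least $-C_{l+1}(\delta+h)$. Since $4h^3/q\le\eta$, the sum over $j$ is at least
$$1-C_{l+1}\delta-\frac{h^2}qC_{l+1}(\delta+h)\ge(1-\eta)-(1+\eta)C_{l+1}\delta=(1-\eta)(1-C_l\delta).\qquad∎$$

**Lemma 5.** *Let $w$ have order $l$. Suppose that fewer than $2^\beta$ labels of words of order $H$ extending $w$ are asked, in at most $\beta^{H-l}-1$ rounds. They can be answered, round by round, so that both values of $b(w)$ remain possible in a consistent labelling of the words extending $w$.*

**Proof.** For $l=H$ no question is asked. Let $l<H$, assume the assertion for $l+1$, and put $R=\beta^{H-l-1}$. By adding empty rounds we may suppose that there are $\beta R-1$ rounds. Divide them into $\beta-1$ phases of $R$ rounds and a last phase of $R-1$ rounds.

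A question *concerns* the edge $e$ if its word extends $we$. To *fix* $e$ means to label $we$ and all its extensions consistently. Siblings are always fixed together, with opposite labels.

At the start of each phase we have a vertex $s$ of the binary tree, initially the root. The path to $s$ is fixed and open, and no edge below $s$ has been fixed or asked about. Call the edges in the first $\beta$ layers below $s$ *active*.

During the first $R-1$ rounds of the phase, answer the questions concerning each active edge $e$ by the rule given by induction for $we$. To answer a question concerning another edge, first fix that edge and its sibling arbitrarily, unless they are already fixed. After these rounds the labels $b(we)$ of the active edges can still be prescribed freely.

In the $R$-th round, consider the $2^\beta$ vertices lying $\beta$ layers below $s$. There is one, $s'$, such that no question so far, including those of this round, concerns an edge below it. Fix the active edges, in agreement with the earlier answers, so that the path from $s$ to $s'$ is open. Answer the round, treating other edges as before, and replace $s$ by $s'$.

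In the last phase the active edges reach depth $h$, and there is no $R$-th round. The open path can therefore still be made to end in either bit. ∎

**Remark.** The labelling enters the problem only through the functions $F_v$ of the state. Theorem 3 therefore remains true if a question at a prescribed state $x$ returns the whole functions $f_t(x,\cdot)$, $\alpha_t(x,\cdot)$ and $g_t^{(i)}(x,\cdot)$. In particular, it covers methods which maximize the Hamiltonian of [1] at prescribed states and adjoint vectors, whatever they compute between rounds.

## 7. COUNTER-EXAMPLES

We first show that the dependence on $\varepsilon$ in Theorem 1 cannot be improved, even for $N=\Lambda=1$. The argument is the usual one of a resisting oracle [14].

Take $x_1=u_0$, $U_0=X$ and $\alpha_0=F(u_0)$, where $F$ is convex and 1-Lipschitz. A one-stage problem is then an evaluation of $F$. Let $Q\ge2^n$ and $p=\lfloor Q^{1/n}\rfloor+1$.

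We keep a cube with centre $c$ and radius $\rho$, and numbers $a,s$, such that $F(u)\ge a+s|u-c|$ everywhere, with equality on the cube. Initially $F(u)=|u|$ and the cube is $X$. When a round is posed, divide the concentric cube of radius $\rho/4$ into $p^n$ equal cubes. Pass to one whose interior contains no point of the round. If $c'$ is its centre, replace $F$ by
$$\max\{F(u),\ a+s\rho/2+(s/4)|u-c'|\},$$
and answer accordingly. This changes $F$ only in the interior of the old cube, so the earlier answers remain correct. It divides $s\rho$ by $16p$.

After $R$ rounds, treat the output as one more round. Its error is at least $(16p)^{-R-1}$. Since $16p\le Q^{6/n}$, accuracy $\varepsilon$ requires
$$R+1\ge\frac{n\log(1/\varepsilon)}{6\log Q}.$$

Our second example concerns explicitly given data. For integers $0\le x_0,a_t\le A$, minimize
$$J=\sum_{t=0}^{N-1}2a_tx_t+(A+1)x_N\quad\text{under}\quad|x_t-a_t|\le x_{t+1}\le A.\tag{7.1}$$
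After scaling, this is Problem 1 with a scalar state and $x_{t+1}=u_t$. It is also a linear program whose graph is a path.

**Theorem 4.** *It is P-complete, under logarithmic space reductions, to decide whether the minimum in (7.1) is at most a given integer.*

For programs with two variables per inequality and an arbitrary graph, P-completeness is due to Lueker, Megiddo and Ramachandran [15]. Our encoding of a circuit in digits follows the idea of Karloff and Ruzzo [16].

**Proof.** The problem lies in P because it is a linear program. Put $c=x_0^2+\sum a_t^2$. Then
$$J-c=\sum_t\bigl[x_{t+1}^2-(x_t-a_t)^2\bigr]+x_N(A+1-x_N),\tag{7.2}$$
and every term is nonnegative. Define $\bar x_0=x_0$ and $\bar x_{t+1}=|\bar x_t-a_t|$. If $\bar x_N=0$, the minimum is $c$.

Suppose that $\bar x_N=2$, and put $\tau_t=x_{t+1}-|x_t-a_t|$. Then $x_N\ge2-\sum\tau_t$, so either $x_N\ge1$ or $\sum\tau_t^2\ge1/N$. In both cases (7.2) gives $J\ge c+1/N$.

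We reduce from the evaluation of NAND circuits, which is P-complete [17]. Number the gates $1,\dots,G$ in order, with $G$ the output, and write true and false as $+1$ and $-1$. The value $\sigma_g$ of a gate is the sign of 1 minus the sum of its two inputs. Add an auxiliary gate $G+1$ whose only input is $G$.

Let $k_j$ be the sum of the constant inputs of gate $j$, and $m_{jg}$ the number of its inputs coming from gate $g$. Put $W_j=8^{G+1-j}$, $A=8^{G+1}$, $N=2G$, and
$$r_0=\sum_j(1-k_j)W_j,\qquad a_{2g-2}=2W_g+\sum_{j>g}m_{jg}W_j,\qquad a_{2g-1}=W_g.$$
Take $x_0=|r_0|$. If $r_{t+1}=r_t-a_t\,{\rm sign}\,r_t$, then $\bar x_t=|r_t|$ as long as the preceding $r$'s are nonzero. We claim that
$$r_{2g-2}=\sum_{j\ge g}\Bigl(1-k_j-\sum_{i<g}m_{ji}\sigma_i\Bigr)W_j.\tag{7.3}$$

This holds for $g=1$. Assume it for some $g\le G$. All coefficients have absolute value at most 3, and the leading one is $-1$, $1$ or $3$. The sum therefore has the sign $\sigma_g$. Subtracting $\sigma_ga_{2g-2}$ updates the later coefficients and leaves $\pm1$ as the leading one. The next step removes it, which proves (7.3) for $g+1$.

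Hence $\bar x_N=1-\sigma_G$, and the minimum is at most $c$ exactly when the output is true. All the data can be computed in logarithmic space. ∎

If the constraints in (7.1) are violated by at most $\delta$, with $|x_t|\le A$, replace $x_{t+1}$ successively by $\max\{x_{t+1},|x_t-a_t|\}$. This restores them and moves each state by at most $N\delta$. An $\varepsilon$-solution with $\log(1/\varepsilon)=O(N)$ therefore detects the gap $1/N$. Unless P = NC, the number of steps in the Corollary cannot be made polynomial in $\log\ell$ and $\log s$ with polynomially many processors.
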